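# A Short Convergence Proof for Adam with Adaptive Exponential Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamE is a variant of Adam whose two decay rates at step $t$ are $t/(1+t^2)$ and its complement. Its main guarantee is an explicit bound of order $\log T/\sqrt T$ on the average squared gradient norm in smooth nonconvex stochastic optimization. We give a short, self-contained proof of this bound with all of its stated constants. The main step compares the stochastic gradient with an independent copy of itself. It shows that the correlation between gradient and step size costs only a constant per coordinate over the entire run. The proof needs no proxy step size, auxiliary iterates or unrolled moving averages, and it yields a bound that is logarithmic in the initial second moment. The same preliminary estimates give the regret bound in the convex case.

## 1 Introduction

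Adam (Kingma & Ba, 2014) divides a moving average of gradients by the square root of a moving average of their squares. AdamE, introduced in *Adaptive Exponential Decay Rates for Adam*, cited below as [AE], lets both decay rates vary with time. It is a close relative of AdaGrad (McMahan & Streeter, 2010; Duchi et al., 2011) and AdamNC (Reddi et al., 2018). Nonconvex rates of order $\log T/\sqrt T$ are known for this family from Ward et al. (2019), Chen et al. (2019) and Zou et al. (2019). Simplified analyses were given by Alacaoglu et al. (2020), Défossez et al. (2022) and Wang et al. (2023).

Our subject is the main theorem of [AE], its nonconvex guarantee (Theorem 3.1 there). This paper contributes the following.

- **A symmetrization inequality**: Lemma 5.1 bounds the bias of an adaptive step by the increment of a bounded potential. It takes the place of the proxy step size used in earlier proofs.

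- **A short proof of the main theorem**: Theorem 5.1 contains the bound of [AE] for every dimension, horizon and initial learning rate. The proof consists of Lemma 3.1, Lemma 5.1, one use of smoothness and a comparison of constants.

- **The convex case**: Theorem 4.1 recovers the regret bound of [AE], after the corrections that its statement requires. The nonconvex proof does not depend on it.

## 2 Motivation

A nonconvex analysis of an Adam-type method has to deal with momentum and with a step size that depends on the current gradient.

For momentum, Zhou et al. (2018) and Chen et al. (2019) introduce auxiliary iterates. Défossez et al. (2022) expand the moving average and compare gradients at different times. Alacaoglu et al. (2020) sum by parts and estimate the three resulting terms. Their analysis of AMSGrad is the closest to the proof in [AE], which uses the same decomposition. For AdamE these devices are unnecessary. Its momentum coefficients are square summable, so the Cauchy–Schwarz inequality is enough.

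For the step size, these analyses substitute a proxy that is known before the current gradient is drawn. The previous step size is the simplest proxy, but it leaves an error proportional to $\|v_0^{-1/2}\|_1$, where $v_0$ is the initial second moment. The theorem of [AE] has $\|v_0^{-1/2}\|_2$, which can be smaller by a factor $\sqrt d$. The conditional-moment proxy of Défossez et al. (2022), which builds on Ward et al. (2019), avoids this error. However, it doubles the coefficient of the initial optimality gap and leaves a bias term of order $d\log T$. Neither estimate gives the stated bound.

The proof in [AE] also has gaps. Its equation (26) takes time-dependent coefficients outside a sum, and its (28) uses $\|a-b\|_2\le\|a\|_2-\|b\|_2$. Its (38) bounds $m_{t,i}^2/v_{t,i}$ by an absolute constant, although this ratio can be of order $t$. We use none of its intermediate results.

## 3 Algorithm

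### 3.1 Details of AdamE

Products, quotients, powers and inequalities of vectors in $\mathbb R^d$ are coordinatewise, with $0/0=0$. The norm $\|\cdot\|$ is Euclidean. As in the nonconvex analysis of [AE], the learning rate is $\lambda/\sqrt t$ and the numerical stabilizer $\varepsilon$ is omitted. We return to $\varepsilon$ in Section 6.

---

**Algorithm 1** AdamE

**Input:** $x_1\in\mathbb R^d$, $\lambda>0$, $m_0=0$, $v_0\ge0$.

**for** $t=1,\dots,T$ **do**

1. Obtain a gradient $g_t$ at $x_t$, and set $\alpha_t=t/(1+t^2)$ and $\beta_t=1-\alpha_t$.
2. Set $m_t=\alpha_tm_{t-1}+\beta_tg_t$ and $v_t=\beta_tv_{t-1}+\alpha_tg_t^2$.
3. Set $x_{t+1}=x_t-\lambda m_t/\sqrt{tv_t}$.

**end for**

---

### 3.2 Analysis of the Moment Estimates

Put $b_t=\sqrt{tv_t}$ for $t\ge1$ and $b_0=\sqrt{v_0/2}$. Since $\alpha_1^2=1/4$, $\alpha_2^2=4/25$ and $\sum_{t\ge3}t^{-2}<2/5$, we have

$$\sum_{t\ge2}\alpha_t^2<\frac35,\qquad \sum_{t\ge1}\alpha_t^2<1.\tag{1}$$

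**Lemma 3.1**: For every sequence of gradients and every $p\in\{0,1,2\}$,

$$b_t^2\ge b_{t-1}^2+\beta_tg_t^2,\tag{2}$$

$$\sum_{t=1}^T\frac{m_t^2}{b_t^p}\le\frac53\sum_{t=1}^T\frac{b_t^2-b_{t-1}^2}{b_t^p}.\tag{3}$$

*Proof of Lemma 3.1.* For $t=1$, (2) is an equality. For $t\ge2$, it follows from $t\beta_t\ge t-1$ and $t\alpha_t\ge\beta_t$. Since $m_0=0$ and $\alpha_t\le2/5$ for $t\ge2$, convexity of the square gives

$$m_t^2\le\alpha_tm_{t-1}^2+\beta_tg_t^2\le\tfrac25m_{t-1}^2+b_t^2-b_{t-1}^2.\tag{4}$$

Divide by $b_t^p$, use $b_t\ge b_{t-1}$ in the first term on the right, and sum over $t$ to get (3). ∎

## 4 Convergence Analysis for Convex Case

Let $f_1,\dots,f_T$ be convex, let $g_t$ be a subgradient of $f_t$ at $x_t$, and let $R(T)=\sum_{t=1}^T[f_t(x_t)-f_t(x^*)]$. Write $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$ and $S=\sum_i\sqrt{Tv_{T,i}}$. We use the AdaGrad argument of Duchi et al. (2011), treating the decaying momentum as an error term as in Reddi et al. (2018).

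**Theorem 4.1**: Suppose that $v_0=0$ and $\|x_t-x^*\|_\infty\le D$ for $t\le T$. Then

$$R(T)\le\Big(\frac{D^2}{2\lambda}+2\lambda+3D\Big)S.\tag{5}$$

Moreover, unless all the gradients vanish,

$$R(T)<\frac{D^2}{\lambda}S+\frac{16\lambda\sqrt T}{(\sqrt8-1)^2}\sum_{i=1}^d\|g_{1:T,i}\|+D\sum_{i=1}^dm_{T-1,i}.\tag{6}$$

For bounded gradients, (5) gives regret $O(\sqrt T)$. Inequality (6) is the bound in Theorem 2.2 of [AE], whose hypotheses are discussed in Section 6.

*Proof of Theorem 4.1.* By convexity, $R(T)\le\sum_t\langle g_t,z_t\rangle$, where $z_t=x_t-x^*$. Fix a coordinate and drop its index. The update rule, monotonicity of $b_t$ and (3) with $p=1$ give

$$\sum_tm_tz_t=\sum_t\frac{b_t(z_t^2-z_{t+1}^2)}{2\lambda}+\frac\lambda2\sum_t\frac{m_t^2}{b_t}\le\Big(\frac{D^2}{2\lambda}+2\lambda\Big)b_T.$$

By (2) and (3), $\sum_tg_t^2\le2b_T^2$ and $\sum_tm_t^2\le\frac53b_T^2$. Cauchy–Schwarz and (1) therefore give

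$$\sum_t(g_t-m_t)z_t=\sum_t\alpha_t(g_t-m_{t-1})z_t\le(\sqrt2+1)Db_T.$$

Adding these estimates and summing over coordinates proves (5).

For (6), induction in (4) gives $|m_t|\le b_t$. Also, $\beta_t/\alpha_t\le1/\alpha_{t-1}$ for $t\ge2$, so induction gives $b_T^2\le v_T/\alpha_T\le\sum_tg_t^2$. As $16/(\sqrt8-1)^2>4.7$ and $S>0$, it suffices to show

$$R(T)+DS\le(D^2/\lambda+4.7\lambda\sqrt T)S.$$

For $T\ge5$, this follows from (5) and $4D\le D^2/(2\lambda)+8\lambda$. For $T\le4$, use $R(T)\le D\sum_{t,i}|g_{t,i}|\le\sqrt{2T}DS\le3DS$ and $4D\le D^2/\lambda+4\lambda$. ∎

## 5 Convergence Analysis for Nonconvex Case

We now minimize $f(x)=\mathbb E_\xi[f(x;\xi)]$ using $g_t=\nabla f(x_t;\xi_t)$, starting from deterministic $x_1$ and $v_0$. Let $\mathbb E_t$ denote expectation given $g_1,\dots,g_{t-1}$.

**Assumption 5.1**: There are constants $L,G>0$ such that the following hold.

- The function $f$ has a minimizer $x_*$, and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
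- Almost surely, $\mathbb E_t[g_t]=\nabla f(x_t)$ and $\|g_t\|\le G$.
- For every $i$, $0<v_{0,i}\le G^2$.

This is the setting of [AE], where $G$ is written $G_2$ and the conditional mean of $g_t$ is written $\nabla f(x_t;\xi)$. The upper bound on $v_0$ is contained in the bound $\|v_t\|_2\le G_2^2$ used there. Positivity of $v_0$ loses nothing, because the bound of [AE] is otherwise infinite.

For $s>0$, define

$$r(s)=\min\{s,G\},\qquad\rho(s)=r(s)/s,\qquad\Psi(s)=r(s)-G\rho(s).$$

The function $r\le G$ is nondecreasing and $\rho\le1$ is nonincreasing. Hence $\Psi$ is nondecreasing, with values in $(-G,G)$.

**Lemma 5.1**: Let $0<a\le B$ be constants, and let $X,Y$ be real random variables with $a\le Y\le B$ and $|X|\le\min\{Y,G\}$. Then

$$\mathbb E[X]\,\mathbb E\Big[\frac XY\Big]\ge\frac{(\mathbb E X)^2}{B}-\mathbb E[\Psi(Y)-\Psi(a)].\tag{7}$$

*Proof of Lemma 5.1.* Put $W=1/Y-1/B\ge0$, and let $(X',Y',W')$ be an independent copy of $(X,Y,W)$. Expanding the square gives

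$$\mathbb E[X]\,\mathbb E[XW]=\big(\mathbb E[X\sqrt W]\big)^2+\tfrac12\mathbb E\big[XX'(\sqrt W-\sqrt{W'})^2\big]\ge-\tfrac12\mathbb E\big[|XX'|\,|W-W'|\big].$$

When $Y'\le Y$,

$$\begin{aligned}|XX'|\,|W-W'|&\le r(Y)r(Y')\Big(\frac1{Y'}-\frac1Y\Big)\\&=\rho(Y')\big(r(Y)-r(Y')\big)+r(Y')\big(\rho(Y')-\rho(Y)\big)\\&\le\Psi(Y)-\Psi(Y').\end{aligned}$$

By symmetry and monotonicity of $\Psi$, we always have $|XX'|\,|W-W'|\le\Psi(Y)+\Psi(Y')-2\Psi(a)$. Taking expectations proves (7). ∎

**Theorem 5.1**: Under Assumption 5.1, let $\Delta=f(x_1)-f(x_*)$ and $N=\sum_{i=1}^d\log(2TG^2/v_{0,i})$. For every $\lambda>0$ and $T\ge1$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{G}{\lambda\sqrt T}\Big(\Delta+\lambda G\big(2d+1+\sqrt N\big)+L\lambda^2N\Big).\tag{8}$$

Consequently,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2<\frac{G}{\lambda\sqrt T}\Big(\frac{G^2d}{4L}+\Delta+2\lambda G^2\|v_0^{-1/2}\|+4dL\lambda^2(1+\log T)\Big).\tag{9}$$

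Both bounds are $O(\log T/\sqrt T)$, and (9) is Theorem 3.1 of [AE].

*Proof of Theorem 5.1.* Write $F_t=\nabla f(x_t)$ and $u_t=m_t/b_t$, so that $\|F_t\|\le G$, $u_0=0$ and $x_{t+1}=x_t-\lambda u_t$. Each $v_{t,i}$ is a weighted average of numbers at most $G^2$, so $b_{t,i}\le G\sqrt T$ for $t\le T$.

**Bound for the steps.** By (3) with $p=2$ and the inequality $1-1/s\le\log s$,

$$\sum_{t=1}^T\|u_t\|^2\le\frac53\sum_{i=1}^d\log\frac{b_{T,i}^2}{b_{0,i}^2}\le\frac53N.\tag{10}$$

**Bound from smoothness.** We have $u_t=\beta_tg_t/b_t+\alpha_tm_{t-1}/b_t$ and $\|m_{t-1}/b_t\|\le\|u_{t-1}\|$. Smoothness thus gives

$$\lambda\beta_t\langle F_t,g_t/b_t\rangle\le f(x_t)-f(x_{t+1})+\lambda G\alpha_t\|u_{t-1}\|+\tfrac12L\lambda^2\|u_t\|^2.$$

By Cauchy–Schwarz, (1) and (10), $\sum_t\alpha_t\|u_{t-1}\|\le\sqrt N$. Hence

$$\sum_{t=1}^T\beta_t\langle F_t,g_t/b_t\rangle\le\frac\Delta\lambda+G\sqrt N+L\lambda N.\tag{11}$$

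**Bound from symmetrization.** Apply Lemma 5.1 under $\mathbb E_t$ with

$$X=\sqrt{\beta_t}\,g_{t,i},\qquad Y=b_{t,i},\qquad a=b_{t-1,i},\qquad B=G\sqrt T.$$

Its hypotheses hold by (2) and the bounds above. Take full expectations and sum over $t$ and $i$. In each coordinate the increments of $\Psi$ telescope to at most $2G$, so

$$\mathbb E\sum_{t=1}^T\beta_t\langle F_t,g_t/b_t\rangle\ge\frac{\sum_t\beta_t\mathbb E\|F_t\|^2}{G\sqrt T}-2dG\ge\frac{\sum_t\mathbb E\|F_t\|^2}{G\sqrt T}-(2d+1)G.\tag{12}$$

The last step uses $\sum_{t\le T}\alpha_t\le\sqrt T$, which follows from (1). Together, (11) and (12) prove (8).

**Comparison of constants.** Put $K=G\|v_0^{-1/2}\|\ge1$ and $\ell=\log T$. If $2K\ge\sqrt T$, the right side of (9) exceeds $G^2$, and (9) holds.

Otherwise $2G^2/v_{0,i}\le2K^2<T$ for every $i$, so $N<2d\ell$. Also, $\log(2s)\le s$ gives $N\le d\ell+K^2$, and thus $\sqrt N\le\sqrt{1+d\ell}+K-1$ by the triangle inequality. It follows that

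$$2d+1+\sqrt N\le2K+(2d-1)+\sqrt{1+d\ell}\le2K+d\sqrt{4+2\ell}.$$

The last step is Cauchy–Schwarz for the $2d$ numbers $1,\dots,1,\sqrt{1+d\ell}$. Finally, the AM–GM inequality gives

$$\lambda Gd\sqrt{4+2\ell}\le\frac{G^2d}{4L}+dL\lambda^2(4+2\ell).$$

Substituting these estimates and $L\lambda^2N<2dL\lambda^2\ell$ into (8) proves (9). ∎

## 6 Discussions

**Origin of the ingredients.** The logarithmic telescoping in (10) is standard in analyses of AdaGrad; see Ward et al. (2019). Passing to an independent copy is the classical device behind Chebyshev's association inequality. For $s\ge G$ we have $\Psi(s)=G-G^2/s$, whose increments are the step-size differences that telescope in Zhou et al. (2018) and Alacaoglu et al. (2020). Symmetrization lets us continue this potential linearly below $G$, which keeps it bounded. We know of no earlier occurrence of Lemma 5.1.

**Zero initialization.** The default setting in [AE] is $v_0=0$ with denominator $\sqrt{v_t}+\varepsilon$, and there the right side of (9) is infinite. For this version, with learning rate $\lambda/\sqrt t$, set $b_t=\sqrt t(\sqrt{v_t}+\varepsilon)$ and $b_0=\varepsilon$. This adds a nonnegative, nondecreasing sequence to the original $b_t$, so (2) remains true. The same proof then gives the finite bound (8) with $G+\varepsilon$ in place of $G$ and $N=d\log\big(T(G+\varepsilon)^2/\varepsilon^2\big)$.

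**Hypotheses in the convex case.** Theorem 2.2 of [AE] prints the learning rate as $\lambda/t$ and bounds only the distances between iterates. Its proof uses $\lambda/\sqrt t$ and a bound on the distance to $x^*$, as Theorem 4.1 does. Both corrections are necessary.

To see this, take $d=1$, $f_t(x)=|x|$, $x^*=0$, $x_1=D=1$ and $\lambda=T^{-1/4}$. With learning rate $\lambda/t$, the iterates move by $O(\lambda\log T)$ in total. Thus $R(T)\sim T$, while the right side of (6) is $O(T^{3/4})$. With either learning rate, letting $x_1\to\infty$ makes the regret unbounded while the gradients and the distances between iterates stay fixed. The remaining exclusion in Theorem 4.1 concerns only strictness: if all gradients vanish, (6) holds with $\le$.

## 7 Conclusions

The nonconvex guarantee for AdamE follows from an upper and a lower bound on the single sum $\sum_t\beta_t\langle\nabla f(x_t),g_t/b_t\rangle$. Smoothness gives the upper bound, and symmetrization gives the lower bound. The argument recovers the stated constants and reduces the dependence on the initial second moment to a logarithm.

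## References

[AE] *Adaptive Exponential Decay Rates for Adam.* Manuscript.

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020. arXiv:2003.09729.

X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019. arXiv:1808.02941.

A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022. arXiv:2003.02395.

J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.

S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018. arXiv:1904.09237.

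B. Wang, H. Zhang, Z.-M. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. COLT, 2023. arXiv:2305.18471.

R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019. arXiv:1806.01811.

D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. CVPR, 2019. arXiv:1811.09358.
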